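\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\H}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\er}{\mathrm{er}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\VCL}{\mathrm{VCL}}
\newcommand{\eps}{\varepsilon}

\title{Noise-Uniform Universal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which universal learning rates for binary classification survive label noise. The constants in the rate may depend on the clean distribution but not on the noise. The learner is not told the noise level, and its error may exceed the rate by $(1+\lambda)$ times that level, for a fixed $\lambda\in(0,1]$.

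We treat two kinds of noise.
(1) \emph{Oblivious} noise is fixed before the sample is drawn. Here every class keeps its noise-free rate, which is $e^{-n}$, $\frac1n$ or arbitrarily slow. The optimal fine-grained rate is $\frac{\VCL(\H)}{\lambda n}$, where $\VCL(\H)$ is the VCL dimension.
(2) \emph{Adaptive} noise is chosen after the instances are seen. Here there are exactly four optimal rates: $e^{-n}$, $\frac1n$, $\frac{\log n}{n}$ and arbitrarily slow. The new rate occurs precisely when the class has an infinite star tree but no infinite VCL tree, as halfplanes do. The logarithm is unavoidable for every learner, and the lower bound flips at most $\ln n$ labels.
\end{abstract}

\section{Introduction}

How fast can the error of a classifier decrease as more examples arrive from a fixed source? For noise-free sources, the theory of \emph{universal learning} \cite{BHMvHY} gives a complete answer: the optimal rate is exponential, linear or arbitrarily slow. The constants in these rates depend on the source. This is what makes fast rates possible for classes of infinite VC dimension. It also means that the guarantee for one source says nothing about the same source with a few wrong labels.

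Two recent theories admit noise. In universal agnostic learning \cite{HM} the constants depend on the noisy distribution, so the guarantee gives no sample size that suffices for all small perturbations of a source. In the agnostic marginal-nonuniform model of Devale, Hanneke and Shaeiri \cite{DHS} the constants depend only on the marginal. That guarantee is uniform over the noise, but it is also uniform over the target, and so no class of infinite VC dimension has a rate.

We separate the target from the noise. The constants may depend on the clean source $P$, which consists of a marginal $\mu$ and a target $h$. The guarantee must then hold for every corruption of the labels, of every size.

\paragraph{Oblivious noise.}
Suppose that an annotator labels each instance separately and sometimes errs. The data are then i.i.d.\ from a distribution $\D$ with marginal $\mu$, and the noise level is $\er_\D(h)$. Following the relaxed criterion of \cite{DHS}, we compare the learner with $(1+\lambda)\er_\D(h)$.

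\paragraph{Adaptive noise.}
Suppose instead that the annotator receives the whole unlabeled sample, and then chooses up to $k$ labels to falsify. The noise level is $k/n$, and the learner is tested on clean data. Such an annotator can look for a region that happens to be underrepresented in the sample, where a few labels decide the prediction on a lot of mass. We show that this changes the optimal rate, and we identify the classes for which it does.

\subsection{Main results}

A \emph{source} is a distribution $P$ with $\inf_{g\in\H}\er_P(g)=0$. Its labels are almost surely a function $h$ of the instance, and we write $P=(\mu,h)$. Let $|y-y'|$ denote Hamming distance. For a learner $\A$ define
\begin{align*}
\mathcal E^{\rm ob}_\lambda(\A,P,n)&=\sup_{\D:\,\D_\X=\mu}\Big\{\E_{S\sim\D^n}[\er_\D(\A_S)]-(1+\lambda)\er_\D(h)\Big\},\\
\mathcal E^{\rm ad}_\lambda(\A,P,n)&=\max_{0\le k\le n}\Big\{\E_{X\sim\mu^n}\Big[\max_{y:\,|y-h(X)|\le k}\er_P(\A_{X,y})\Big]-(1+\lambda)\frac kn\Big\}.
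\end{align*}
Errors are averaged over the internal randomness of the learner.

\begin{definition}\label{def:rate}
Fix $\lambda$ and a noise model, and let $\mathcal E$ be the corresponding quantity above. The class $\H$ is \emph{learnable at rate $R$} if
\[
\exists\,\A\quad\forall\,P\quad\exists\,C,c>0\quad\forall\,n\qquad \mathcal E(\A,P,n)\le CR(cn).
\]
It is \emph{not learnable faster than $R$} if for every $\A$ there are $P$ and $C,c>0$ with $\mathcal E(\A,P,n)\ge CR(cn)$ for infinitely many $n$. It has \emph{exact rate $R$} if both hold. It requires \emph{arbitrarily slow rates} if it is not learnable faster than any $R\to0$.
\end{definition}

We assume $|\H|\ge3$ throughout, and $\frac{\log n}{n}$ stands for the rate function $\frac{\ln(n+1)}{n}$. The trees below are defined in Section~\ref{sec:prelim}. Our main result classifies the rates under adaptive noise.

\begin{theorem}[Rates, adaptive noise]\label{thm:ad}
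For every $0<\lambda\le1$, under adaptive noise:
\begin{enumerate}
\item $\H$ has exact rate $e^{-n}$ if and only if it has no infinite Littlestone tree.
\item $\H$ has exact rate $\frac1n$ if and only if it has an infinite Littlestone tree but no infinite star tree.
\item $\H$ has exact rate $\frac{\log n}{n}$ if and only if it has an infinite star tree but no infinite VCL tree.
\item $\H$ requires arbitrarily slow rates if and only if it has an infinite VCL tree.
\end{enumerate}
\end{theorem}

Thresholds on the line are in the second case and halfplanes are in the third (Appendix~\ref{app:ex}). No coefficient below $1$ on $k/n$ is possible. Indeed, if $\mu$ is a point mass where two concepts disagree, then flipping all labels turns one source into another.

Under oblivious noise the logarithmic rate does not occur.

\begin{theorem}[Rates, oblivious noise]\label{thm:ob}
For every $0<\lambda\le1$, under oblivious noise:
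\begin{enumerate}
\item $\H$ has exact rate $e^{-n}$ if and only if it has no infinite Littlestone tree.
\item $\H$ has exact rate $\frac1n$ if and only if it has an infinite Littlestone tree but no infinite VCL tree.
\item $\H$ requires arbitrarily slow rates if and only if it has an infinite VCL tree.
\end{enumerate}
For $\lambda=0$, the exact rate is $\frac1{\sqrt n}$ if $\H$ has no infinite VCL tree. Otherwise $\H$ requires arbitrarily slow rates.
\end{theorem}

The two models measure error differently, but this does not explain the gap. Since $\er_P(g)\le\er_\D(g)+\er_\D(h)$, the linear oblivious rate gives clean error at most $(2+\lambda)\er_\D(h)+C/n$. In contrast, our adaptive lower bound holds for \emph{every} constant coefficient on the noise level.

For oblivious noise we also determine the leading constant, up to a universal factor.

\begin{theorem}[Fine-grained rate, oblivious noise]\label{thm:fine}
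Let $0<\lambda\le1$ and $1\le d=\VCL(\H)<\infty$. There is a learner with
$\mathcal E^{\rm ob}_\lambda(\A,P,n)\le C_0\frac d{\lambda n}+o(\frac1n)$
for every source $P$, where $C_0$ is a universal constant. For every learner there is a source with
$\mathcal E^{\rm ob}_\lambda(\A,P,n)\ge\frac d{1536\lambda n}$ for infinitely many $n$.
\end{theorem}

\section{Related Works}

\paragraph{Universal and nonuniform learning.}
The noise-free trichotomy is due to Bousquet et al.\ \cite{BHMvHY}, and the noise-free fine-grained rate $\VCL(\H)/n$ is from \cite{BHMST}. Hanneke and Moran \cite{HM} classify the agnostic rates when the constants depend on the noise as well. Marginal-nonuniform rates were classified in \cite{HMT}, and \cite{DHS} showed that a multiplicative slack preserves them. That result is our starting point. We use the games of \cite{BHMvHY} and run them on guessed labels, a device taken from \cite{HKLM,HM}.

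\paragraph{Stars and logarithmic factors.}
The star number was introduced in \cite{HY}, and star trees in \cite{HKMV}, both for active learning. Hanneke and Xu \cite{HX} found the same four rates as in Theorem~\ref{thm:ad} for noise-free empirical risk minimization, with boundaries given by eluder sequences. There the logarithm is a property of the algorithm, and the one-inclusion predictor \cite{HLW} avoids it. Here no learner avoids it.

\paragraph{Adaptive adversaries.}
Our adaptive model is the nasty classification noise of \cite{BEK}, with a fixed budget that the learner does not know. Blanc \cite{Blanc} showed that for VC classes, randomized hypotheses reduce the limiting error from twice the noise level to the noise level itself. We randomize for the same purpose. Adaptive and oblivious adversaries are equivalent up to a polynomial change in sample size \cite{BV}, but they differ in robust mean testing \cite{CHLLN}. Adaptively inserted, correctly labeled examples cost the known optimal PAC learners a logarithmic factor \cite{LPS}. In that model the adversary adds instances and is not charged for them. These works all concern uniform guarantees.

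\section{Preliminaries}\label{sec:prelim}

Let $\H\subseteq\{0,1\}^\X$ and $\er_\D(g)=\P_{(x,y)\sim\D}[g(x)\ne y]$. Measurability is addressed in Appendix~\ref{app:meas}. A finite sample from a source is almost surely consistent with some concept in $\H$. In the upper bounds, the constants $C,c$, the notation $O(\cdot)$ and the phrase ``for large $n$'' may depend on $\H$, $P$ and $\lambda$, but never on the noise. Small values of $n$ are absorbed into $C$.

A \emph{shape of order $s$} is a subset of $\{0,1\}^s$. The \emph{cube} is the whole set. A \emph{star} consists of the $s$ vectors obtained by flipping one coordinate of a fixed vector, called its center.

\begin{definition}[Trees]
In an infinite tree for $\H$, each node carries a tuple $x\in\X^s$ and a shape $\Sigma$ of order $s$, and it has one child for each $\sigma\in\Sigma$. Passing to that child assigns the labels $\sigma$ to $x$. The labels along every finite path from the root must be consistent with some concept in $\H$. The root has depth $1$. The tree is
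\begin{itemize}
\item a \emph{$d$-VCL tree} if every shape is the cube of order $d$, and a \emph{Littlestone tree} if moreover $d=1$;
\item a \emph{star tree} if every shape at depth $t$ is a star of order $t$;
\item a \emph{VCL tree} if every shape at depth $t$ is the cube of order $t$.
\end{itemize}
$\VCL(\H)$ is the supremum of the $d$ for which $\H$ has an infinite $d$-VCL tree.
\end{definition}

An infinite VCL tree contains an infinite star tree. An infinite star tree yields an infinite Littlestone tree, because the first point of a star of order at least $2$ receives both labels. So the cases in each of our theorems are exhaustive and exclusive, and it suffices to prove the ``if'' directions.

We use three known results.

\begin{fact}[{\cite[Theorem 1.9]{BHMvHY}}]\label{fact:lower}
Without noise, $\H$ is not learnable faster than $e^{-n}$. If it has an infinite Littlestone tree, it is not learnable faster than $\frac1n$. If it has an infinite VCL tree, it requires arbitrarily slow rates. These bounds hold for randomized learners.
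\end{fact}

Both $\mathcal E^{\rm ob}_\lambda$ and $\mathcal E^{\rm ad}_\lambda$ are at least the noise-free error, so these lower bounds apply in both models.

\begin{fact}[{\cite[Theorem B.1]{BHMvHY}}]\label{fact:game}
Consider an infinite game in which the first player moves in Polish spaces and the second in countable sets. Suppose that the winning set of the second player is coanalytic, and that each of her wins is decided after finitely many rounds. If the first player has no winning strategy, then the second has a universally measurable one.
\end{fact}

\begin{fact}[{\cite[Theorem 2]{MQZ}}]\label{fact:orient}
Let $F\subseteq\{0,1\}^\ell$ be nonempty with VC dimension at most $s$, where $s\ge1$. The edges of the Boolean cube can be oriented so that every vertex at Hamming distance $\rho$ from $F$ has outdegree at most $\rho+120\sqrt{s\rho}+7202s$.
\end{fact}

\section{Rules from Unlabeled Data}

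All our learners begin by building a list of hypotheses about the local behavior of the target. The list is built from instances alone, so label noise cannot affect it.

\begin{definition}
A \emph{rule of order $s$} assigns to each $x\in\X^s$ a set $\Lambda(x)\subsetneq\{0,1\}^s$ of allowed labelings. It is \emph{valid} for $(\mu,h)$ if $h(x)\in\Lambda(x)$ for $\mu^s$-almost every $x$. It is \emph{star-free} if no $\Lambda(x)$ contains a star. For $z\in\X^m$ let
\[
V_\Lambda(z)=\{v\in\{0,1\}^m:\ v_I\in\Lambda(z_I)\text{ for every increasing $s$-tuple $I$ of indices}\}.
\]
\end{definition}

The set $V_\Lambda(z)$ has VC dimension less than $s$. If $\Lambda$ is valid and $z\sim\mu^m$, it contains $h(z)$ almost surely. The next lemma is the pattern-avoidance argument of \cite{BHMvHY}, stated for all our trees at once.

\begin{lemma}[Rules become valid]\label{lem:rules}
Suppose that $\H$ has no infinite tree of a given kind. There is a map from labeled sequences to rules such that, for every source $P$, the rule obtained from a sample of $P^b$ is valid with probability tending to $1$ as $b\to\infty$. Moreover, for every input of length $b$:
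\begin{itemize}
\item for VCL trees, the rule has order at most $b+1$;
\item for star trees, it has order at most $b+1$ and is star-free;
\item for $d$-VCL trees, it has order $d$, and if $d=1$ it allows exactly one label at each point.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{The game.} In round $t$ the first player presents a tuple $x$ and a shape $\Sigma$ permitted at depth $t$. The second player picks $\sigma\in\Sigma$. She wins once the accumulated labels are inconsistent with $\H$. A winning strategy for the first player would be an infinite tree. So Fact~\ref{fact:game} gives the second player a measurable winning strategy.

\textbf{The map.} Each position defines a rule: $\Lambda(x)$ allows every labeling except the strategy's answers to $(x,\Sigma)$, as $\Sigma$ ranges over the permitted shapes. Thus $\Lambda(x)$ contains no permitted shape. Start from the empty position and read the input in consecutive disjoint tuples of the current order. If a labeled tuple $(x,\sigma)$ is not allowed, play $x$ with the first shape whose answer is $\sigma$, and pass to the new position. At the end, output the current rule. At most $b$ rounds are played, which gives the listed properties.

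\textbf{Validity.} On an infinite sample from $P$, almost surely every prefix is consistent with $\H$. So only finitely many rounds are played. If the current rule is not valid, each fresh tuple violates it with the same positive probability, and almost surely another round is played. Hence the rule is almost surely eventually constant and valid.
\end{proof}

\paragraph{The list of rules.}
Take $m$ instances from $\mu$. For each $b\le m$, cut them into $\lfloor m/b\rfloor$ blocks of length $b$. For $\iota=(b,j,\sigma)$ with $\sigma\in\{0,1\}^b$, let $\Lambda_\iota$ be the rule obtained from the $j$th block with labels $\sigma$. Give it weight $w_\iota=4^{-b}2^{-j}$, so that $\sum_\iota w_\iota\le1$.

For the analysis, fix a source. Choose $b^*$ such that a correctly labeled block of length $b^*$ gives a valid rule with probability at least $\frac12$. Let $\iota^*$ be the index of the first block of this length that does so, with its correct labels. The blocks are independent, so
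\begin{equation}\label{eq:list}
\P[\iota^*\text{ does not exist}]\le2^{-\lfloor m/b^*\rfloor},\qquad
\E\big[\ln(1/w_{\iota^*});\ \iota^*\text{ exists}\big]\le2b^*+2 .
\end{equation}

\begin{lemma}[Predicting with a rule]\label{lem:predict}
There is a randomized predictor $g_{\Lambda,S}$ with the following property. Let $\Lambda$ be valid for $(\mu,h)$ and have order at most $s$. Let $\D$ have marginal $\mu$, and put $\tau=\er_\D(h)$. Then for every $\theta\in(0,1]$,
\[
\E_{S\sim\D^m}[\er_\D(g_{\Lambda,S})]\le(1+\theta)\tau+\frac{Bs}{\theta m},\qquad B=11000 .
\]
\end{lemma}

\begin{proof}
Draw a position $J\in[m+1]$ uniformly; this is the only randomness. Insert the test point into $S$ at position $J$, obtaining instances $z\in\X^{m+1}$. Orient the cube by Fact~\ref{fact:orient} with $F=V_\Lambda(z)$, or with $F=\{0\}$ if that set is empty. The known labels determine an edge in direction $J$. Predict according to its head.

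The $m+1$ examples are i.i.d.\ and independent of $J$. So the expected error is the expected outdegree of their label vector, divided by $m+1$. Since $h(z)\in F$ almost surely, the expected distance of that vector from $F$ is at most $(m+1)\tau$. By Jensen's inequality the error is at most $\tau+120\sqrt{\tau s/m}+7202s/m$. Finally, $120\sqrt{\tau s/m}\le\theta\tau+3600s/(\theta m)$.
\end{proof}

We draw $J$ once and treat the resulting predictors as fixed classifiers. We compare them using a standard exponential moment bound.

\begin{lemma}[Validation]\label{lem:valid}
Fix finitely many classifiers $g_e$, numbers $u_e\ge0$, a distribution $Q$ and $\theta\in(0,1)$. Let $M(g)$ count the mistakes of $g$ on $N$ independent examples from $Q$. There is a function $Z\ge0$ of these examples such that
\[
(1-\theta)N\,\er_Q(g_e)\le M(g_e)+u_e+Z\quad\text{for all }e,\qquad
\E[Z]\le\frac1\theta\ln\Big(1+\sum_ee^{-\theta u_e}\Big).
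\]
\end{lemma}

\begin{proof}
Let $Z$ be the least nonnegative number that satisfies the inequalities. Since $1-e^{-\theta}\ge\theta(1-\theta)$, we have $\E[e^{-\theta M(g)}]\le e^{-\theta(1-\theta)N\er_Q(g)}$. Hence $\E[e^{\theta Z}]\le1+\sum_ee^{-\theta u_e}$. Apply Jensen's inequality.
\end{proof}

\section{Oblivious Noise}\label{sec:ob}

Here we prove Theorems~\ref{thm:ob} and~\ref{thm:fine}, except for the exponential upper bound, which is in Section~\ref{sec:exp}. Write $\tau=\er_\D(h)$.

\subsection{Upper bounds}

\paragraph{The learner.}
Fix $\theta\le\frac12$ and take three parts of the sample, each of size $m=\lfloor n/3\rfloor$. Build the list of rules from the first part. Train $g_\iota=g_{\Lambda_\iota,S}$ on the second part $S$. Output the $g_\iota$ that minimizes $M(g_\iota)+\theta^{-1}\ln(1/w_\iota)$, where $M$ counts mistakes on the third part.

Suppose that, except with probability $\delta$, the first part determines an index $\iota^*$ whose rule is valid and has order at most $s$. Let $L=\E[\ln(1/w_{\iota^*});\ \iota^*\text{ exists}]$. Apply Lemma~\ref{lem:valid} with $u_\iota=\theta^{-1}\ln(1/w_\iota)$, compare the minimizer with $\iota^*$, and use Lemma~\ref{lem:predict}. Since $\frac{1+\theta}{1-\theta}\le1+4\theta$, we obtain
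\begin{equation}\label{eq:ob}
\E[\er_\D(\A_S)]\le(1+4\theta)\tau+\frac{2(Bs+L+1)}{\theta m}+\delta .
\end{equation}

\paragraph{Rates.}
If $\H$ has no infinite VCL tree, we may take $s=b^*+1$ and use \eqref{eq:list}. Then \eqref{eq:ob} is at most $(1+4\theta)\tau+C/(\theta n)$, where $C$ does not depend on $\theta$ or $\D$. The choice $\theta=\lambda/4$ gives the rate $\frac1n$. The choice $\theta=n^{-1/2}$ gives the rate $\frac1{\sqrt n}$ for $\lambda=0$.

\paragraph{Fine-grained rate.}
Let $d=\VCL(\H)$. Use the rules for $(d+1)$-VCL trees, so that $s=d+1$, and take $\theta=\lambda/8$. Halve all weights. Then cut the first part into blocks of length $\lceil\sqrt m\rceil$. Add to the list the rule obtained from the $j$th block with its \emph{observed} labels, with weight $2^{-j-1}$.

The original rules still give error at most $(1+\lambda/2)\tau+C/n$. This is at most $(1+\lambda)\tau$ when $\tau\ge2C/(\lambda n)$. If $\tau$ is smaller, a new block contains a wrong label with probability $O(n^{-1/2})$. By Lemma~\ref{lem:rules}, for large $n$ each new rule is then valid with probability at least $\frac12$, independently of the others. Let $\iota^*$ be the first valid one. Then $L\le3$ and $\delta=o(1/n)$, so \eqref{eq:ob} gives the upper bound of Theorem~\ref{thm:fine}.

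\subsection{Lower bounds}

For $\gamma\le\frac13$, the KL divergence between coins of biases $\frac12+\gamma$ and $\frac12-\gamma$ is at most $16\gamma^2$. By Pinsker's inequality, every test between two laws at divergence at most $\frac18$ has average error at least $\frac38$.

\paragraph{The case $\lambda=0$.}
Let $\mu$ be a point mass where two concepts disagree. This gives two sources. Flip each label with probability $\frac12-\gamma$, where $\gamma=1/(12\sqrt n)$. For one of the sources the learner predicts the wrong label with probability at least $\frac38$, and its excess error is at least $\frac34\gamma$. The same source serves for infinitely many $n$. The other lower bounds of Theorem~\ref{thm:ob} follow from Fact~\ref{fact:lower}.

\paragraph{Fine-grained rate.}
We place the noisy blocks of \cite{DHS} along a uniformly random branch of an infinite $d$-VCL tree. The points on a branch are distinct. Spread mass $p_j=2^{-j^2}$ evenly over the node at depth $j\ge2$, and put the remaining mass on the root. With the labels of the branch, this is a source.

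Let $\gamma=\frac\lambda{1+2\lambda}$ and $n_j=\lfloor d/(128\gamma^2p_j)\rfloor$. At sample size $n_j$, flip the labels at depth $j$ with probability $\frac12-\gamma$. Given the branch, let $\xi_j$ be the expected fraction of these $d$ points at which the learner disagrees with the target. Since $\lambda(\frac12-\gamma)=\frac\gamma2$, the excess error is at least $\gamma p_j(2\xi_j-\frac12)$.

Condition on the path to depth $j$, and move all deeper mass to the root. This changes the law of the sample by at most $n_j\sum_{l>j}p_l=o(1)$ in total variation. Changing one target label at depth $j$ now gives divergence at most $16\gamma^2n_jp_j/d\le\frac18$. Hence $\E[\xi_j]\ge\frac38-o(1)$. By the reverse Fatou lemma, some branch has $\xi_j\ge\frac13$ infinitely often. For large such $j$ the excess error is at least
\[
\frac{\gamma p_j}6\ge\frac d{1536\,\gamma n_j}\ge\frac d{1536\,\lambda n_j}.
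\]
This completes the proof of Theorem~\ref{thm:fine}.

\section{Adaptive Noise}\label{sec:ad}

Theorem~\ref{thm:ad} follows from Fact~\ref{fact:lower} and Theorems~\ref{thm:ad-ub}, \ref{thm:ad-lb} and~\ref{thm:exp}.

\subsection{Upper bound}

\begin{theorem}\label{thm:ad-ub}
Let $0<\lambda\le1$, and suppose that $\H$ has no infinite VCL tree. There is a learner with the following property. For every source there is a function $Z\ge0$ of the instances $X\sim\mu^n$ such that, almost surely,
\[
\er_P(\A_{X,y})\le\Big(1+\frac\lambda2\Big)\frac{|y-h(X)|}n+\frac Zn\qquad\text{for all }y\in\{0,1\}^n,
\]
and $\E[Z]=O(\log n)$. If $\H$ has no infinite star tree, the learner can be chosen so that $\E[Z]=O(1)$.
\end{theorem}

\paragraph{Idea.}
Adaptive labels destroy the exchangeability used in Lemma~\ref{lem:predict}. So we train on every allowed labeling, and use the observed labels only to choose among the results. This leaves polynomially many candidates per rule, and a union bound costs $\log n$. If the rule is star-free, the number of allowed labelings within distance $r$ of the truth is polynomial in $r$, whatever $n$ is. The union bound can then be charged to $\lambda k$. Finally, a random majority vote reduces the coefficient of the noise from about $2$ to about $1$.

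\subsubsection{Two combinatorial lemmas}

\begin{lemma}[Counting nearby labelings]\label{lem:count}
Let $\Lambda$ have order at most $b+1$. Let $z\in\X^m$, $v^*\in\{0,1\}^m$ and $\beta>0$. Then $\sum_{v\in V_\Lambda(z)}e^{-\beta|v-v^*|}\le W_b$, where one may take
\[
W_b=(m+1)^b\ \text{ in general},\qquad W_b=\sum_{r\ge0}(br+1)^be^{-\beta r}\ \text{ if $\Lambda$ is star-free}.
\]
\end{lemma}

\begin{proof}
The VC dimension is at most $b$, so the first bound follows from Sauer's lemma. For the second we use a minimal cover, as in the study of the star number \cite{HY}. Consider the sets $\{i:v_i\ne v_i^*\}$ for $v\in V_\Lambda(z)$ with $|v-v^*|\le r$. Take a minimal subfamily with the same union. Each member has an element that lies in no other member. On these elements the corresponding labelings form a star, and so does any nonempty selection of them on its own elements. Hence the subfamily has at most $b$ members, and the union has size at most $br$. By Sauer's lemma, at most $(br+1)^b$ labelings lie within distance $r$ of $v^*$. Sum over $r$.
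\end{proof}

\begin{lemma}[Voting]\label{lem:vote}
Let $T\ge2+16/\eps^2$ be odd. For every finite nonempty family $(f_e)_{e\in\G}$ in $\{0,1\}^N$ and every $y\in\{0,1\}^N$, there is a distribution $\pi$ on $\G^T$ with
\[
\E_\pi\big|\maj(f_{e_1},\dots,f_{e_T})-f_e\big|\le(1+\eps)|y-f_e|\qquad\text{for every }e\in\G .
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to satisfy the inequality on average over $e\sim\nu$, for each distribution $\nu$ on $\G$. Take $\pi=\nu^T$. Consider a coordinate whose less likely value has $\nu$-probability $a\le\frac12$, and put $z=1-2a$. By Chernoff's bound, the vote takes that value with probability at most $(4a(1-a))^{T/2}=(1-z^2)^{T/2}$. So the coordinate contributes at most
\[
a+z(1-z^2)^{T/2}\le a+4a\,z\,e^{-z^2(T-2)/2}\le a+\frac{4a}{\sqrt{T-2}}\le(1+\eps)a
\]
to the left side. It contributes at least $a$ to the average of $|y-f_e|$.
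\end{proof}

\subsubsection{The learner}

Let $\eps=\lambda/20$, take $T$ as in Lemma~\ref{lem:vote}, and put $\beta=\eps^3/T$. Split the instances into parts $U_1,U_2$ of size $m=\lfloor\eps n\rfloor$ and a part $U_3$ of size $N=n-2m$. Let $y_2,y_3$ be the observed labels of $U_2,U_3$. Use star-free rules if $\H$ has no infinite star tree, and VCL rules otherwise. Let $W_b$ be the corresponding bound from Lemma~\ref{lem:count}.

\begin{enumerate}
\item \emph{Candidates.} Build the list of rules from $U_1$. A candidate is a pair $e=(\iota,v)$ with $\iota=(b,j,\sigma)$ and $v\in V_{\Lambda_\iota}(U_2)$. Its classifier is $g_e=g_{\Lambda_\iota,(U_2,v)}$. If there are no candidates, output the constant $0$.
\item \emph{Scores.} Put
\[
\score(e)=\beta^{-1}\ln(W_b/w_\iota)+|v-y_2|+|g_e(U_3)-y_3| .
\]
Let $\hat e$ minimize the score, and let $\G=\{e:\score(e)\le\score(\hat e)/\eps\}$.
\item \emph{Vote.} Apply Lemma~\ref{lem:vote} to $(g_e(U_3))_{e\in\G}$ and $y_3$. Draw $(e_1,\dots,e_T)\sim\pi$, and output $f=\maj(g_{e_1},\dots,g_{e_T})$.
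\end{enumerate}

\subsubsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:ad-ub}]
If $\iota^*$ does not exist, put $Z=n$. By \eqref{eq:list} this contributes $O(1)$ to $\E[Z]$. Assume from now on that $\iota^*$ exists; expectations below are restricted to this event. Fix any $y$, and let $K=|y-h(X)|$.

\textbf{A good candidate.} Almost surely $e^*=(\iota^*,h(U_2))$ is a candidate. Its score is at most $K+Z_0$, where
\[
Z_0=\beta^{-1}\ln(W_{b^*}/w_{\iota^*})+|g_{e^*}(U_3)-h(U_3)| .
\]
By \eqref{eq:list} and Lemma~\ref{lem:predict} with $\tau=0$, we have $\E[Z_0]=O(1+\ln W_{b^*})$.

\textbf{The vote is close to the target on the sample.} We claim that
\[
\E_\pi|f(U_3)-g_{e^*}(U_3)|\le(1+3\eps)\score(e^*).
\]
If $e^*\in\G$, this follows from Lemma~\ref{lem:vote}. Otherwise $\score(\hat e)<\eps\,\score(e^*)$. The triangle inequality through $g_{\hat e}(U_3)$ and $y_3$ then bounds the left side by $(2+\eps)\score(\hat e)+\score(e^*)$, which proves the claim. Therefore
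\begin{equation}\label{eq:emp}
\E_\pi|f(U_3)-h(U_3)|\le(1+3\eps)(K+Z_0)+Z_0 .
\end{equation}

\textbf{A union bound that does not depend on the labels.} Define the \emph{clean cost} of $e=(\iota,v)$ by
\[
c(e)=\beta^{-1}\ln(W_b/w_\iota)+|v-h(U_2)| .
\]
Lemma~\ref{lem:count} gives $\sum_ee^{-\beta c(e)}\le1$. To every $T$-tuple of candidates, whether or not it lies in $\G^T$, assign the penalty $u=\frac{\eps^2}T\sum_{i=1}^Tc(e_i)$. The sum of $e^{-\eps u}$ over all tuples is $(\sum_ee^{-\beta c(e)})^T\le1$.

The tuples, their votes and their penalties depend on neither $U_3$ nor $y$. Apply Lemma~\ref{lem:valid} with $Q=P$ and $\theta=\eps$ to the correctly labeled part $U_3$. We obtain $Z_1\ge0$ with $\E[Z_1]\le1/\eps$ such that the vote $f$ of every tuple satisfies
\begin{equation}\label{eq:gen}
(1-\eps)N\,\er_P(f)\le|f(U_3)-h(U_3)|+u+Z_1 .
\end{equation}

\textbf{The selected tuples have small penalty.} For $e\in\G$ we have $c(e)\le\score(e)+K\le(K+Z_0)/\eps+K$. So every tuple in $\G^T$ has $u\le\eps(K+Z_0)+\eps K$. Combining this with \eqref{eq:emp} and \eqref{eq:gen},
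\[
(1-\eps)N\,\E_\pi[\er_P(f)]\le(1+5\eps)K+3Z_0+Z_1 .
\]

\textbf{Conclude.} We have $(1-\eps)N\ge(1-3\eps)n\ge n/2$ and $\frac{1+5\eps}{1-3\eps}\le1+10\eps=1+\frac\lambda2$. Neither $Z_0$ nor $Z_1$ depends on $y$. Let $Z$ be the average of $6Z_0+2Z_1$ over the position $J$. Then $\E[Z]=O(1+\ln W_{b^*})$. This is $O(\log n)$ in general and $O(1)$ for star-free rules.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:ad-lb}
Suppose that $\H$ has an infinite star tree, and let $a\ge1$. For every learner there is a source $P=(\mu,h)$ such that, for infinitely many $n$, some $k\le\ln n$ satisfies
\[
\E_{X\sim\mu^n}\Big[\max_{y:\,|y-h(X)|\le k}\er_P(\A_{X,y})\Big]\ge a\,\frac kn+\frac{\ln n}{864\,a\,n}.
\]
\end{theorem}

\paragraph{Idea.}
Give each point of a large star mass of order $\frac{\log n}n$. The learner will see one point that occurs unusually rarely and whose label differs from the center. There are two explanations. The point may really be light, and its label correct. Or it may be heavy and undersampled by chance, and the adversary flipped its few copies. We make these explanations indistinguishable. The learner then pays for distrusting the label in the first case, or for trusting it in the second.

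\begin{proof}
\textbf{Parameters.} Let $\alpha=1/(24a)$, $n_0=1$ and $t_0=0$. For $j\ge1$ put $p_j=2^{-j-1}/n_{j-1}$, choose an integer $t_j>t_{j-1}$ with $t_j\ge1/p_j$, and set
\[
q_j=\frac{p_j}{t_j},\qquad n_j=\Big\lfloor\frac{\ln t_j}{2q_j}\Big\rfloor,\qquad k_j=\lfloor4\alpha n_jq_j\rfloor .
\]
Then $\frac14\ln t_j\le n_jq_j\le\frac12\ln t_j$ and $n_{j-1}<t_j\le n_j\le t_j^3$. It follows that $k_j\le\ln n_j$, that $\sum_jp_j\le\frac12$, and that
\begin{equation}\label{eq:par}
q_j\ge\frac{\ln n_j}{12n_j},\qquad n_jq_j^2\to0,\qquad\frac{e^{n_jq_j}}{t_j}\to0,\qquad n_j\sum_{l>j}p_l\to0 .
\end{equation}

\textbf{A random source.} Draw independent $\omega_j\in\{0,1,\dots,t_j\}$, equal to $0$ with probability $\frac12$ and uniform on $[t_j]$ otherwise. They define a branch. At depth $t_j+1$, follow the child that flips point $\omega_j$, or the child that flips the last point if $\omega_j=0$. At other depths follow the first child.

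Call the first $t_j$ points of the node at depth $t_j+1$ \emph{level $j$}. They carry the labels of the center, except that point $\omega_j$ is flipped if $\omega_j\ne0$. Give each of them mass $q_j$, except that point $\omega_j$ gets mass $\alpha q_j$. Put the remaining mass, which is at least $\frac12$, on the root.

These points are all distinct. A star of order at least $3$ cannot repeat a point, and a point that still receives both labels cannot have been labeled by an ancestor. Every finite path is consistent with $\H$, so we have defined a source $P_\omega$.

\textbf{The adversary.} Consider sample size $n=n_j$, and drop the subscript from $t_j,q_j,k_j$. Let $x_1,\dots,x_t$ be level $j$, and let $N_i$ be the number of copies of $x_i$ in the sample.
\begin{itemize}
\item If $\omega_j\ne0$, no label is changed. Put $I=\omega_j$.
\item If $\omega_j=0$, the adversary draws $I\in[t]$ with probabilities proportional to $\alpha^{N_i}$. If $N_I\le k$, it flips all copies of $x_I$. Otherwise it does nothing.
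\end{itemize}
A randomized adversary is no stronger than the maximum in the theorem. Let $\xi_j(\omega)$ be the probability that the learner disagrees with the target at $x_I$.

\textbf{The two cases look alike.} Condition on $\omega_1,\dots,\omega_{j-1}$, which fixes level $j$. Move the mass of all later levels to the root. By \eqref{eq:par}, this changes the law of the sample by $o(1)$ in total variation. Let $\mu_i$ be the resulting marginal when $\omega_j=i$, and let $r\ge\frac12$ be the mass of the root under $\mu_0$. We use the second moment method.

For $i\ge1$, the density $\ell_i=d\mu_i/d\mu_0$ equals $\alpha$ at $x_i$, equals $1+(1-\alpha)q/r$ at the root, and equals $1$ elsewhere. Hence
\[
\E_{\mu_0}[\ell_i\ell_{i'}]=1+\E_{\mu_0}[(\ell_i-1)(\ell_{i'}-1)]\le1+2q^2+q\,\mathbf 1[i=i'] .
\]
So the density of the mixture $\frac1t\sum_{i=1}^t\mu_i^n$ with respect to $\mu_0^n$ has second moment at most $e^{2nq^2}(1+e^{nq}/t)$. This tends to $1$ by \eqref{eq:par}. The mixture is therefore within $o(1)$ of $\mu_0^n$ in total variation.

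Under the mixture, the conditional law of $I$ given the instances $X$ is proportional to $\alpha^{N_i}$. This is exactly the law that the adversary uses. Thus the joint laws of $(X,I)$ in the two cases are within $o(1)$ of each other, uniformly over the conditioning.

\textbf{The learner errs in one of the cases.} If $N_I\le k$, the labeled sample is the same function of $(X,I)$ in both cases. The correct label of $x_I$ is opposite in the two cases. Under the mixture $\E[N_I]=\alpha nq$, so $\P[N_I>k]\le\frac14$.

Let $\zeta$ be the probability, under the mixture, that the learner predicts the flipped label at $x_I$. The conditional mean of $\xi_j$ is at least $1-\zeta-o(1)$ in the first case. It is at least $\zeta-\frac14-o(1)$ in the second. Hence $\E[\xi_j]\ge\frac38-o(1)$.

\textbf{Fix the source.} By the reverse Fatou lemma, some $\omega$ has $\xi_j(\omega)\ge\frac13$ for infinitely many $j$. Take such a $j$. If $\omega_j\ne0$, the error with budget $0$ is at least $\alpha q/3=q/(72a)$. If $\omega_j=0$, the error with budget $k$ is at least $q/3$, while $ak/n\le4a\alpha q=q/6$. In both cases the first bound in \eqref{eq:par} completes the proof.
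\end{proof}

\section{Exponential Rates}\label{sec:exp}

\begin{theorem}\label{thm:exp}
Let $0<\lambda\le1$. If $\H$ has no infinite Littlestone tree, then it is learnable at rate $e^{-n}$ under oblivious noise and under adaptive noise.
\end{theorem}

\paragraph{Idea.}
Validation cannot reject a classifier of tiny positive error with exponential confidence. We therefore keep only classifiers that many blocks reproduce. Those that come from short blocks are either exactly right or far from the target. We accept the first one that fits the labels within a tolerance, and the tolerance shrinks quickly with the block length. If the noise is below the tolerance of the target, we recover the target exactly. Otherwise the slack is much larger than $\frac{\log n}n$, and the earlier learners suffice.

\subsection{The learner}

Take $\eps=\lambda/20$ and the parts $U_1,U_2,U_3$ of Section~\ref{sec:ad}. Build the list of Littlestone rules from $U_1$. Each rule is a classifier $G_{b,j,\sigma}$. Call a classifier \emph{exact} if it equals $h$ almost everywhere. For these rules, exact means valid.

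\begin{enumerate}
\item \emph{Candidates.} For each $b\le\log_2n$ and $\sigma\in\{0,1\}^b$, group the $m_b=\lfloor m/b\rfloor$ classifiers $G_{b,j,\sigma}$ by their values on $U_2$. A group is \emph{large} if it has at least $2^{-b-2}m_b$ members. The majority vote of a large group is a candidate of \emph{rank} $b$. There are at most $6n^2$ candidates.
\item \emph{Acceptance.} Let $M(g)$ count disagreements with the observed labels of $U_3$. Accept a candidate of rank $b$ if $M(g)\le\kappa_b$, where $\kappa_b=n^{1/(b+1)}$. Output an accepted candidate of least rank.
\item \emph{Fallback.} Suppose that no candidate is accepted. Under adaptive noise, run the learner of Theorem~\ref{thm:ad-ub} on the whole sample. Under oblivious noise, run the linear-rate learner of Section~\ref{sec:ob} with slack $\lambda/2$ on $n$ further examples. Reserving these examples affects only the constants.
\end{enumerate}

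\begin{lemma}[A gap around the target]\label{lem:gap}
For every source there is $\delta>0$ such that the following hold with probability at least $1-Ce^{-cn}$ over the instances. Some candidate of rank $b^*$ is exact. Every exact candidate agrees with $h$ on $U_3$. Every other candidate of rank at most $b^*$ disagrees with $h$ on at least $\delta N$ points of $U_3$.
\end{lemma}

\begin{proof}
By the choice of $b^*$, there is $\sigma^*$ such that $G_{b^*,1,\sigma^*}$ is exact with probability at least $2^{-b^*-1}$. There are finitely many pairs $(b,\sigma)$ with $b\le b^*$. Choose $\delta>0$ so that each of them satisfies
\[
\P\big[0<\er_P(G_{b,1,\sigma})\le4\delta\big]\le2^{-b-5}.
\]
By Hoeffding's inequality and union bounds, the following hold for all these pairs, except with exponentially small probability.
\begin{itemize}
\item At most $2^{-b-4}m_b$ of the $G_{b,j,\sigma}$ have error in $(0,4\delta]$.
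\item At least $2^{-b^*-2}m_{b^*}$ of the $G_{b^*,j,\sigma^*}$ are exact.
\item Two classifiers in the same group disagree on mass at most $\delta$.
\end{itemize}
Consider a large group. Wherever its vote differs from a given member, so do at least half of the members. Hence the vote is within $2\delta$ of every member. If some member has error above $4\delta$, the vote has error above $2\delta$. Otherwise at least three quarters of the members are exact, and so is the vote.

The exact classifiers $G_{b^*,j,\sigma^*}$ almost surely lie in one group. This group is large and its members have error at most $\delta$, so its vote is exact. Finally, the candidates are independent of $U_3$, and boundedly many have rank at most $b^*$. Hoeffding's inequality on $U_3$ gives the last claim.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $K_3$ be the number of wrong labels in $U_3$, and put $\kappa=\kappa_{b^*}$. Work on the event of Lemma~\ref{lem:gap}, with $n$ large. Its complement contributes $Ce^{-cn}$ to the error.

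\textbf{If $K_3\le\kappa$, the output is exact.} The exact candidate of rank $b^*$ is accepted. An inexact candidate of rank at most $b^*$ has $M(g)\ge\delta N-\kappa>\sqrt n$, so it is rejected.

\textbf{An accepted inexact output has $M(g)\le\eps K_3$.} By the previous step, $K_3>\kappa$. If the rank exceeds $b^*$, then $M(g)\le\kappa_{b^*+1}\le\eps\kappa$. Otherwise $M(g)\le\sqrt n$ and $K_3\ge\delta N-\sqrt n\ge\sqrt n/\eps$.

Apply Lemma~\ref{lem:valid} to all candidates, with $\theta=\eps$ and zero penalties. Use $Q=P$ under adaptive noise and $Q=\D$ under oblivious noise. Call the resulting variable $Z'$, so that $\E[Z']=O(\log n)$.

\textbf{Adaptive noise.} If the budget satisfies $k\le\kappa$, the output is exact. Suppose that $k>\kappa$. An accepted inexact output disagrees with $h$ on at most $(1+\eps)k$ points of $U_3$. Its error is therefore at most
\[
\frac{(1+\eps)k+Z'}{(1-\eps)N}\le\Big(1+\frac\lambda2\Big)\frac kn+\frac{2Z'}n .
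\]
The fallback satisfies the bound of Theorem~\ref{thm:ad-ub}. Both bounds hold for all labelings within the budget. So the expected worst-case error is at most $(1+\frac\lambda2)\frac kn+O(\frac{\log n}n)$. Since $k>n^{1/(b^*+1)}$, this is at most $(1+\lambda)\frac kn$ for large $n$.

\textbf{Oblivious noise.} Now $K_3$ is binomial with mean $N\tau$. If $N\tau\le\kappa/4$, Chernoff's bound gives
\[
\P[K_3>\kappa]\le\Big(\frac{eN\tau}\kappa\Big)^{\kappa}\le\tau\cdot\frac{eN}\kappa\Big(\frac e4\Big)^{\kappa-1}\le\lambda\tau
\]
for large $n$. An exact output has error $\tau$, so the expected error is at most $(1+\lambda)\tau+Ce^{-cn}$.

Suppose that $N\tau>\kappa/4$. An accepted output, exact or not, has error at most $\tau+\frac{\eps K_3+Z'}{(1-\eps)N}$. The fallback is independent of the decision to use it, and its expected error is at most $(1+\frac\lambda2)\tau+O(\frac1n)$. So the expected error is at most $(1+\frac\lambda2+2\eps)\tau+O(\frac{\log n}n)$. Since $\tau>\kappa/(4n)$, this is at most $(1+\lambda)\tau$ for large $n$.
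\end{proof}

\section{Conclusion}

Universal rates can be made uniform over label noise, at a cost arbitrarily close to the noise level itself. Under oblivious noise every class keeps its noise-free rate. Under adaptive noise the exponential rate also survives, while the linear case splits in two according to whether the class has an infinite star tree.

Several questions remain. Our learners depend on $\lambda$, and we have not determined the adaptive rates for $\lambda=0$ or the fine-grained constant in front of $\frac{\log n}n$. The logarithmic lower bound uses marginals that the learner cannot tell apart, so it does not apply when the marginal is known. Finally, our upper bounds use clean instances, and we do not know the classification when the adversary may replace instances as well.

\appendix

\section{Measurability}\label{app:meas}

We use the assumptions of \cite{BHMvHY}. The space $\X$ is Polish, the class $\H$ is parametrized by a Polish space through a jointly Borel evaluation map, and learners are universally measurable. The labeled sequences of a given length that are consistent with $\H$ then form an analytic set. So the winning set in Lemma~\ref{lem:rules} is coanalytic. The rules are finite compositions of universally measurable maps, and their validity is a measurable event by Fubini's theorem. All other choices made by our learners depend on finitely many bits, and ties are broken in a fixed way.

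\section{Examples}\label{app:ex}

Thresholds on $\mathbb R$ have an infinite Littlestone tree, given by binary search. Their labelings of any tuple form a chain, so no three of them are at pairwise Hamming distance $2$. Hence there is no star of order $3$, and the adaptive rate is $\frac1n$.

The halfplanes $\{(u,v):v>au+b\}$ have finite VC dimension, and so no infinite VCL tree. To build an infinite star tree, let $O$ be a nonempty open set of parameters, and let $(a_0,b_0)\in O$. Take $t$ distinct points on the arc $v=a_0u+b_0+\delta u^2$ with $u\in[0,1]$. For small $\delta>0$, the tangent at the $i$th point, raised slightly, has its parameters in $O$. It passes strictly above that point and strictly below the others. So each labeling in the star centered at $(1,\dots,1)$ is realized by a nonempty open subset of $O$, and the construction can be repeated inside each subset. Halfplanes therefore have rate $\frac1n$ under oblivious noise and rate $\frac{\log n}n$ under adaptive noise.

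\end{document}
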